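# The exact price of a heterogeneous union in dimensionality reduction and ensemble learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Reeve, Kabán and Bootkrajang showed that, in the convex union of $m$ sets of radius $b$, the elements of complexity below $\kappa$ form a set of Gaussian width at most $\kappa+b(\sqrt{2\log m}+\sqrt{\pi/2})$. We sharpen this theorem in two ways. (i) We find the exact worst-case value for every $m$, $b$ and $\kappa$. It is $\kappa+b\,w_m$, where $w_m$ is the Gaussian width of a regular simplex with $m$ unit vertices. (ii) For each individual family of sets, we determine both the Gaussian and the Rademacher width up to a universal factor. The logarithmic term is replaced by the largest width obtainable from one point of each set, and the coefficient of $\kappa$ remains one. As consequences, we obtain tighter element-wise guarantees for random projections and for heterogeneous ensembles.

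**Keywords** Convex unions · Gaussian and Rademacher widths · Random projection · Heterogeneous ensembles

## 1 Introduction

Let $\mathbb S=(\mathbb S_j)_{j\in[m]}$ be non-empty subsets of the centred Euclidean ball of radius $b$ in $\mathbb R^d$, and let $\Delta_m$ be the probability simplex. The convex union of these sets is
$$\overline{\mathbb S}=\Big\{\sum_{j\in[m]}\alpha_js_j:\ \alpha\in\Delta_m,\ s_j\in\operatorname{conv}(\mathbb S_j)\Big\}.$$

In dimensionality reduction, $\overline{\mathbb S}$ models data that mix simple structure with complex noise. In statistical learning, it models ensembles whose members come from different hypothesis classes. In both settings one wants a guarantee that covers all elements at once and is better for those built mainly from simple components.

Reeve et al. (2024) assign to each $s\in\overline{\mathbb S}$ a complexity $\mathfrak G_{\mathbb S}(s)$, the least weighted average of the components' Gaussian widths over all representations of $s$. Their applications rest on their Theorem 1,
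$$\mathfrak G\big(\{s\in\overline{\mathbb S}:\mathfrak G_{\mathbb S}(s)<\kappa\}\big)\le\kappa+b\big(\sqrt{2\log m}+\sqrt{\pi/2}\big),\tag{1}$$
and on its Rademacher counterpart, in which $r\sqrt d$ replaces $b$ for subsets of $[-r,r]^d$.

We call the term added to $\kappa$ the *price* of the union. This paper answers two questions about it. What is the smallest price that is valid for all families? What determines the width for a given family?

### 1.1 Related work

Prices of order $\sqrt{\log m}$ also occur in deep boosting (Cortes et al. 2014) and structured sparsity (Maurer et al. 2014). The usual argument combines concentration of each supremum with a union bound. Prior-based methods (Meir and Zhang 2003; Chu and Raginsky 2023) replace $\log m$ by a divergence from a prior. Xu (2026) gives pointwise envelopes for Gaussian fields through majorising measures, up to absolute constants. For random projections, Jeong et al. (2022) found the optimal dependence on the sub-Gaussian norm in the deviation inequality of Liaw et al. (2017).

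When every $\mathbb S_j$ is a single point, our first question is the simplex mean width problem. Mulgund (2026) solved it using an auxiliary Gaussian variable, exponential tilting, and a product inequality for centred log-concave functions of the kind proved by Nakamura and Tsuji (2025). Those ideas underlie our Lemmas 1 and 2. Both preprints are cited from memory, and we prove everything we need starting from Royen's (2014) correlation inequality.

### 1.2 Contributions

Our main result is Theorem 1, which makes two contributions.

- The exact worst-case Gaussian price is $b\,w_m$. Thus arbitrary sets never cost more than $m$ single points placed at the vertices of a regular simplex.
- For every family, the Gaussian and Rademacher widths of a complexity-restricted subset are determined, within a universal factor, by $\kappa$ and by selections of one point from each set.

To our knowledge both statements are new. We apply them in two areas.

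- For sub-Gaussian random projections, we obtain an element-wise bound with no explicit dependence on $m$ or on the largest component width. For Gaussian projections we also give a bound with explicit constants.
- For ensembles with a Lipschitz loss, we replace the $\sqrt{\log m}$ term in the same way and remove the $\log n$ term.

## 2 Theory

Throughout, $C$ denotes a universal constant that may change between occurrences. We write $\nu$ for standard Gaussian measure, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $B_1,B_2$ for the unit balls of $\ell_1^d,\ell_2^d$.

Let $g$ be a standard Gaussian vector and $\gamma$ a vector of independent random signs. The Gaussian and Rademacher widths of a bounded set $S$ are
$$\mathfrak G(S)=\mathbb E\sup_{s\in S}\langle g,s\rangle,\qquad \mathfrak R(S)=\mathbb E\sup_{s\in S}\langle\gamma,s\rangle.$$
To treat them together, let $(\xi,\mathfrak W)$ stand for $(g,\mathfrak G)$ or $(\gamma,\mathfrak R)$, and put
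$$Z_j=Z_j(\xi)=\sup_{s\in\mathbb S_j}\langle\xi,s\rangle,\qquad \mu_j=\mathbb EZ_j=\mathfrak W(\mathbb S_j).$$

**Definition 1** *(Simplex width)* Set $w_1=0$ and, for $m\ge2$,
$$w_m=\sqrt{\frac m{m-1}}\;\mathbb E\max_{j\in[m]}g_j.$$
This is the Gaussian width of the unit vectors $u_j=\sqrt{m/(m-1)}\,(e_j-\mathbf 1/m)$, $j\in[m]$. In particular $w_m\le\sqrt{2\log m}$.

**Definition 2** *(Transversal width)* A *transversal* is a tuple $v\in\prod_j\mathbb S_j$. For non-empty compact $A\subseteq\Delta_m$, let
$$\tau_{\mathfrak W}(A)=\sup_v\ \mathfrak W\Big(\Big\{\sum_j\alpha_jv_j:\alpha\in A\Big\}\Big).$$
The width on the right is convex and continuous in $v$. Replacing each $\mathbb S_j$ by its closed convex hull therefore leaves $\tau_{\mathfrak W}(A)$ unchanged.

We use the following published results.

**(F1)** For origin-symmetric convex sets $K,K'$, we have $\nu(K\cap K')\ge\nu(K)\nu(K')$ (Royen 2014). By induction and integration over level sets, $\int\prod_jF_j\,d\nu\ge\prod_j\int F_j\,d\nu$ for even log-concave functions $F_j\ge0$.

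**(F2)** If $G$ is convex and 1-Lipschitz with $\int G\,d\nu=0$, then $\nu\{G\le c\}\ge\Phi(c)$ for all $c\ge0$. The case $c=0$ is due to Kwapień (1994), and Gaussian isoperimetry extends it to $c>0$.

**(F3)** There is a universal $L\ge1$ with the following property. If $\mathbb E\sup_{x\in T}|\langle\gamma,x\rangle|\le\sigma$ and $p>0$, then $T$ is covered by at most $e^p$ translates of $L\sigma(B_1+p^{-1/2}B_2)$ (Ledoux and Talagrand 1991, Theorem 4.15).

**(F4)** If $T\subseteq\rho B_2$ and $Z=\sup_{x\in T}\langle\gamma,x\rangle$, then $\mathbb P(|Z-\mathbb EZ|>t\rho)\le Ce^{-t^2/C}$ for all $t>0$. This is Talagrand's convex concentration inequality (see Boucheron et al. 2013, Chapter 7).

### 2.1 Centred suprema over heterogeneous sets

We start with the centred product inequality, in a form that allows an arbitrary exponential tilt. The proof is a doubling argument of the type used by Nakamura and Tsuji (2025).

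**Lemma 1** *(Tilted product inequality) Let $f_1,\dots,f_m:\mathbb R^N\to[0,\infty)$ be log-concave, with $\int f_j\,d\nu=1$ and $\int xf_j(x)\,d\nu(x)=0$. Then, for every $u\in\mathbb R^N$,*
$$I_u(f):=\int e^{\langle u,x\rangle}\prod_jf_j(x)\,d\nu(x)\ge1.$$

*Proof* Define
$$(Tf_j)(x)=\int f_j\Big(\frac{x+y}{\sqrt2}\Big)f_j\Big(\frac{x-y}{\sqrt2}\Big)\,d\nu(y).$$
For fixed $x$, the integrand is even and log-concave in $y$. Rotation invariance of $\nu\otimes\nu$ and (F1) give
$$I_u(f)^2=\iint e^{\langle\sqrt2u,x\rangle}\prod_jf_j\Big(\frac{x+y}{\sqrt2}\Big)f_j\Big(\frac{x-y}{\sqrt2}\Big)\,d\nu(y)\,d\nu(x)\ge I_{\sqrt2u}(Tf).$$
Each $Tf_j$ is log-concave by Prékopa's theorem, so we may iterate. For every $k\ge1$,
$$I_u(f)^{2^k}\ge I_{2^{k/2}u}(T^kf)\ge\int_{\{\langle u,x\rangle\ge0\}}\prod_jT^kf_j\,d\nu.\tag{2}$$

The measure $T^kf_j\,d\nu$ is the law of $2^{-k/2}$ times a sum of $2^k$ independent vectors with law $f_j\,d\nu$. The latter law is centred and has a log-concave Lebesgue density. Its density is therefore bounded, and its covariance is finite and non-singular. By the local central limit theorem for densities, $T^kf_j$ converges pointwise to a strictly positive function.

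By Fatou's lemma, the right side of (2) has a positive lower limit. This is impossible if $I_u(f)<1$. □

The next lemma extends the simplex comparison from linear functions to convex Lipschitz functions.

**Lemma 2** *(Maximum of centred convex functions) Let $m\ge2$, and let $F_1,\dots,F_m:\mathbb R^d\to\mathbb R$ be convex and $b$-Lipschitz. Put $M=\max_j(F_j(g)-\mathbb EF_j(g))$, and let $z$ be a standard normal variable independent of $g$. Then, for every $t\in\mathbb R$,*
$$\mathbb P\Big(\sqrt{1-\tfrac1m}\,\frac Mb+\frac z{\sqrt m}\le t\Big)\ge\Phi(t)^m.\tag{3}$$
*Consequently $\mathbb EM\le b\,w_m$.*

*Proof* For $x=(x',x'')\in\mathbb R^d\times\mathbb R$, define
$$G_j(x)=\sqrt{1-\tfrac1m}\;\frac{F_j(x')-\mathbb EF_j(g)}b+\frac{x''}{\sqrt m}.$$
These functions are convex and 1-Lipschitz, and they have mean zero under $\nu$.

Fix $t$, and set $\eta=\varphi(t)/\Phi(t)$ and $c=t+\eta$. Since $-\eta=\mathbb E[z\mid z\le t]<t$, we have $c>0$. By (F2), the convex sets $K_j=\{G_j\le c\}$ satisfy $\nu(K_j)\ge\Phi(c)>1/2$. In particular, each contains the origin in its interior.

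The smooth function $a\mapsto\int_{K_j}e^{\langle a,x\rangle}d\nu$ therefore tends to infinity as $\|a\|_2\to\infty$. Let $\ell_j$ be its minimum, attained at $a_j$. Its gradient vanishes at $a_j$, so
$$f_j(x)=\ell_j^{-1}e^{\langle a_j,x\rangle}\mathbf 1_{K_j}(x)$$
satisfies the hypotheses of Lemma 1. Taking $u=a-\sum_ja_j$ there yields
$$\int_{\bigcap_jK_j}e^{\langle a,x\rangle}\,d\nu\ge\prod_j\ell_j\qquad\text{for every }a\in\mathbb R^{d+1}.\tag{4}$$

We next bound $\ell_j$ from below. Among sets of measure at least $\Phi(c)$, the integral of $e^{\langle a_j,x\rangle}$ is least on a half-space of measure $\Phi(c)$ where the integrand is smallest. Hence $\ell_j\ge\psi(\|a_j\|_2)$, where
$$\psi(y)=\int_{-\infty}^ce^{yx}\varphi(x)\,dx=e^{y^2/2}\Phi(c-y).$$
The function $\psi$ is convex, and $\psi'(\eta)=e^{\eta^2/2}(\eta\Phi(t)-\varphi(t))=0$. Thus
$$\ell_j\ge\psi(\eta)=e^{\eta^2/2}\Phi(t).$$

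Now take $a=(0,\sqrt m\,\eta)$, so that $G_j(x+a)=G_j(x)+\eta$ for every $j$. The left side of (4) equals
$$e^{\|a\|_2^2/2}\,\nu\Big\{x:x+a\in\bigcap_jK_j\Big\}=e^{m\eta^2/2}\,\nu\{\max_jG_j\le t\}.$$
Cancelling $e^{m\eta^2/2}$ proves (3).

Finally, $\Phi^m$ is the distribution function of the maximum of $m$ independent standard normal variables. So (3) implies $\sqrt{1-1/m}\;\mathbb EM/b\le\mathbb E\max_{j\in[m]}g_j$. □

We now turn to bounds that depend on the particular family. The Gaussian case follows from the rotation argument of Maurey and Pisier (Pisier 1986), because the gradients of the suprema form a transversal of the closed convex hulls.

**Lemma 3** *(Gaussian transversal bound) For $\xi=g$ and every non-empty compact $A\subseteq\Delta_m$,*
$$\mathbb E\max_{\alpha\in A}\sum_j\alpha_j(Z_j-\mu_j)\le\frac\pi2\,\tau_{\mathfrak G}(A).$$

*Proof* Let $\Psi(x)=\max_{\alpha\in A}\langle\alpha,x\rangle$, which is sublinear, and write $Z=(Z_j)_{j\in[m]}$. For an independent copy $g'$ of $g$, put $g_\theta=g\sin\theta+g'\cos\theta$. For each $\theta$, the vectors $g_\theta$ and $\dot g_\theta=dg_\theta/d\theta$ are independent and standard Gaussian.

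Each $Z_j$ is Lipschitz. Its gradient exists almost everywhere and lies in the closed convex hull of $\mathbb S_j$. By Jensen's inequality and sublinearity,
$$\mathbb E\Psi(Z(g)-\mu)\le\mathbb E\Psi(Z(g)-Z(g'))\le\int_0^{\pi/2}\mathbb E\max_{\alpha\in A}\Big\langle\dot g_\theta,\sum_j\alpha_j\nabla Z_j(g_\theta)\Big\rangle\,d\theta.$$
Conditioning on $g_\theta$ shows that the integrand is at most $\tau_{\mathfrak G}(A)$. □

On the discrete cube, the analogous vector-valued inequality loses a factor $\log d$ (Talagrand 1993). For Rademacher processes we instead construct one partial transversal that approximates all the sets, with an accuracy that improves fast enough to pay for a union bound.

**Lemma 4** *(Greedy transversal bound) Let $\xi=\gamma$ and $\sigma=\sup_v\mathbb E\max_j|\langle\gamma,v_j\rangle|$, where $v$ ranges over transversals. Then*
$$\mathbb E\max_j|Z_j-\mu_j|\le C\sigma.$$

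*Proof* We may assume $\sigma>0$. Put $D_l=L\sigma(B_1+2^{-l/2}B_2)$, and choose $l_*\ge1$ with $\exp(2^{l_*})\ge m$.

Start with $V=\{0\}$ and all indices unlabelled. At stage $l=0,\dots,l_*-1$, repeat the following step for as long as possible: choose an unlabelled $j$ and a point $x\in\mathbb S_j\setminus(V+2D_l)$, add $x$ to $V$, and give $j$ the label $l$. After the last stage, give every remaining index the label $l_*$.

Each index contributes at most one point, so $\mathbb E\max_{x\in V}|\langle\gamma,x\rangle|\le\sigma$. No translate of $D_l$ contains two points added at stage $l$. By (F3) and the choice of $l_*$, at most $\exp(2^l)$ indices have label $l$.

If $j$ has label $l\ge1$, it was still unlabelled when stage $l-1$ ended. Hence
$$\mathbb S_j\subseteq V+2D_{l-1}\subseteq V+3D_l.$$
The inclusion $\mathbb S_j\subseteq V+3D_l$ also holds for label $l=0$, because Khintchine's inequality gives $\mathbb S_j\subseteq\sqrt2\,\sigma B_2$.

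For each $j$, with label $l$, and each $s\in\mathbb S_j$, fix a decomposition
$$s=x_s+s'+s'',\qquad x_s\in V,\quad\|s'\|_1\le3L\sigma,\quad\|s''\|_2\le3L\sigma2^{-l/2}.$$
Let $Z_j''=\sup_{s\in\mathbb S_j}\langle\gamma,s''\rangle$ and $Y=\max_{x\in V}|\langle\gamma,x\rangle|+3L\sigma$. Then $|Z_j-Z_j''|\le Y$ for all $j$, so
$$\mathbb E\max_j|Z_j-\mu_j|\le2\,\mathbb EY+\mathbb E\max_j|Z_j''-\mathbb EZ_j''|.$$
The first term is at most $C\sigma$. For the second, (F4) gives
$$\mathbb P\Big(\max_j|Z_j''-\mathbb EZ_j''|>3L\sigma t\Big)\le C\sum_{l\ge0}\exp\big(2^l(1-t^2/C)\big).$$
Above a universal threshold, the right side decays like a Gaussian tail in $t$. Integrating completes the proof. □

**Lemma 5** *(Rademacher transversal bound) Let $c\in\mathbb R^m$, $\kappa\ge\min_jc_j$ and $A=\{\alpha\in\Delta_m:\langle\alpha,c\rangle\le\kappa\}$. For $\xi=\gamma$ and either choice of sign,*
$$\mathbb E\max_{\alpha\in A}\ \pm\sum_j\alpha_j(Z_j-\mu_j)\le C\,\tau_{\mathfrak R}(A).$$

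*Proof* Write $\tau=\tau_{\mathfrak R}(A)$ and $X_j=Z_j-\mu_j$, and order the indices so that $c_1\le\dots\le c_m$. If $\kappa=c_1$, discard the indices with $c_j>\kappa$, since they receive no weight. If only one index remains, both sides vanish. A common translation of the sets changes neither side, so assume $0\in\mathbb S_1$.

For $j\ge2$, let $\lambda_j=1$ if $c_j\le\kappa$, and $\lambda_j=(\kappa-c_1)/(c_j-c_1)$ otherwise. Set $\lambda_1=\lambda_2$, so that $\lambda_j\le\lambda_1$ for all $j$. The set $A$ contains $e_1$ and every point $(1-\lambda_j)e_1+\lambda_je_j$.

Each $\alpha\in A$ satisfies $\sum_{j\ge2}\alpha_j/\lambda_j\le2$. Indeed, the indices with $c_j\le\kappa$ contribute at most one, and so do the others, because $\sum_j\alpha_j(c_j-c_1)\le\kappa-c_1$. Therefore
$$\Big|\sum_j\alpha_jX_j-X_1\Big|\le\sum_{j\ge2}\frac{\alpha_j}{\lambda_j}\big(\lambda_j|X_j|+\lambda_1|X_1|\big)\le4\max_j\lambda_j|X_j|.$$
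Since $\mathbb EX_1=0$, it suffices to apply Lemma 4 to the sets $\lambda_j\mathbb S_j$ and show that their parameter $\sigma$ is at most $6\tau$.

Fix a transversal $v$. The transversal $(0,v_2,\dots,v_m)$ generates the points $0$ and $\lambda_jv_j$, $j\ge2$. By symmetry of $\gamma$,
$$\mathbb E\max_{j\ge2}|\langle\gamma,\lambda_jv_j\rangle|\le2\tau.$$
The transversal $v$ itself generates $v_1$ and $v_1+\lambda_2(v_2-v_1)$, so $\mathbb E|\langle\gamma,\lambda_2(v_2-v_1)\rangle|\le2\tau$. The triangle inequality now gives $\mathbb E|\langle\gamma,\lambda_1v_1\rangle|\le4\tau$, and hence $\sigma\le6\tau$. □

### 2.2 Sharp bounds for complexity-restricted subsets

**Definition 3** *(Element-wise complexity; Reeve et al. 2024)* For $s\in\overline{\mathbb S}$, let
$$\mathfrak W_{\mathbb S}(s)=\inf\Big\{\langle\alpha,\mu\rangle:\ s=\sum_j\alpha_js_j,\ \alpha\in\Delta_m,\ s_j\in\operatorname{conv}(\mathbb S_j)\Big\}.$$

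For $\kappa\ge\min_j\mu_j$, write
$$\overline{\mathbb S}_\kappa=\{s\in\overline{\mathbb S}:\mathfrak W_{\mathbb S}(s)\le\kappa\},\qquad A_\kappa=\{\alpha\in\Delta_m:\langle\alpha,\mu\rangle\le\kappa\},\qquad\tau_{\mathfrak W}(\kappa)=\tau_{\mathfrak W}(A_\kappa).$$
These objects are always formed with the width being bounded. In the Gaussian case, $\overline{\mathbb S}_\kappa$ contains the set in (1).

By compactness of $\Delta_m$, for each $s\in\overline{\mathbb S}$ there is an $\alpha\in\Delta_m$ such that
$$\langle\alpha,\mu\rangle=\mathfrak W_{\mathbb S}(s)\quad\text{and}\quad\langle\xi,s\rangle\le\sum_j\alpha_jZ_j(\xi)\ \text{ for all }\xi.\tag{5}$$
Conversely, $\sum_j\alpha_j\mathbb S_j\subseteq\overline{\mathbb S}_\kappa$ for each $\alpha\in A_\kappa$. It follows that
$$\mathfrak W(\overline{\mathbb S}_\kappa)=\mathbb E\max_{\alpha\in A_\kappa}\sum_j\alpha_jZ_j.\tag{6}$$
The polytope $A_\kappa$ grows continuously with $\kappa$. Hence $\mathfrak W(\overline{\mathbb S}_\kappa)$ and $\tau_{\mathfrak W}(\kappa)$ are continuous and non-decreasing.

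**Theorem 1** *(Sharp element-wise complexity bounds) Let $\mathbb S_1,\dots,\mathbb S_m\subseteq bB_2$ be non-empty, and let $\kappa\ge\min_j\mu_j$.*

*(a) In the Gaussian case,*
$$\mathfrak G(\overline{\mathbb S}_\kappa)\le\kappa+\min\Big\{b\,w_m,\ \frac\pi2\,\tau_{\mathfrak G}(\kappa)\Big\}.$$

*(b) In the Rademacher case, if the sets lie in $[-r,r]^d$, then*
$$\mathfrak R(\overline{\mathbb S}_\kappa)\le\kappa+\min\big\{r\sqrt{2d\log m},\ C\,\tau_{\mathfrak R}(\kappa)\big\}.$$

*(c) For all $m\ge1$, $b>0$ and $\kappa\ge0$, the supremum of $\mathfrak G(\overline{\mathbb S}_\kappa)$ over all dimensions and all such families equals $\kappa+b\,w_m$.*

*(d) For every family and both widths, if $\kappa\le\max_j\mu_j$, then*
$$\mathfrak W(\overline{\mathbb S}_\kappa)\ge\max\{\kappa,\ \tau_{\mathfrak W}(\kappa)\}.$$

*Proof* By (6),
$$\mathfrak W(\overline{\mathbb S}_\kappa)-\kappa\le\mathbb E\max_{\alpha\in A_\kappa}\sum_j\alpha_j(Z_j-\mu_j)\le\mathbb E\max_j(Z_j-\mu_j).$$
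Both expectations vanish when $m=1$. The functions $Z_j$ are convex and $b$-Lipschitz, so Lemmas 2 and 3 give (a).

Lemma 5 gives the second bound in (b). For the first, bounded differences yield $\mathbb Ee^{\lambda(Z_j-\mu_j)}\le e^{\lambda^2dr^2/2}$, and the standard maximal inequality applies.

For (c), the upper bound is (a). For the lower bound, fix $\epsilon\in(0,1)$ and take the vectors $u_j$ of Definition 1, with $u_1=0$ if $m=1$. In sufficiently high dimension there is a centred ball $D$ of radius at most $\epsilon b$ with $\mathfrak G(D)=\kappa$. The sets $\mathbb S_j=(1-\epsilon)b\,u_j+D$ lie in $bB_2$ and all have width $\kappa$. Thus $\overline{\mathbb S}_\kappa=\overline{\mathbb S}$, whose width is $\kappa+(1-\epsilon)b\,w_m$. Let $\epsilon\to0$.

For (d), insert into (6) a fixed $\alpha$ with $\langle\alpha,\mu\rangle=\kappa$ to get the lower bound $\kappa$. Every set in the definition of $\tau_{\mathfrak W}(\kappa)$ lies in $\overline{\mathbb S}_\kappa$, which gives the other lower bound. □

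Taking $\mathfrak G(D)$ slightly below $\kappa$ shows that, for $\kappa>0$, the price $b\,w_m$ is also exact for the strict constraint in (1). The two prices compare as follows when $b=1$.

| $m$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Price in (1) | 2.43 | 2.74 | 3.40 | 4.29 |
| Exact price $w_m$ | 0.80 | 1.04 | 1.62 | 2.52 |

Parts (a) and (d) determine the Gaussian width within a factor $1+\pi/2$ for every family. The gain over (1) can be unbounded.

**Example 1** *(Shared structure with complex noise)* Suppose that every $\mathbb S_j$ lies in $K+\rho B_2$. Decomposing each point of a transversal gives $\tau_{\mathfrak G}(\kappa)\le\mathfrak G(K)+\rho\,w_m$. Let $K$ be the unit ball of a subspace of fixed dimension, and let $\rho=(\log m)^{-1/2}$. Our price is then bounded independently of $m$, although the individual widths may be arbitrarily large. If the sets contain vectors of norm of order one, the price in (1) has order $\sqrt{\log m}$.

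## 3 Dimension reduction for heterogeneous sets

Let $R$ be a $k\times d$ random matrix with independent isotropic rows $R_i$. Suppose that $\mathbb E\exp(\langle R_i,x\rangle^2/K^2)\le2$ for every $i$ and every unit vector $x$. We use the following deviation inequality.

**Lemma 6** (Jeong et al. 2022, Corollary 1.2) *For $T\subseteq bB_2$ and $u\ge0$, with probability at least $1-3e^{-u^2}$,*
$$\sup_{s\in T}\big|\|Rs\|_2-\sqrt k\|s\|_2\big|\le CK\sqrt{\log K}\,\big(\mathfrak G(T)+ub\big).$$

**Theorem 2** *(Norm preservation) Let $\mathbb S_j\subseteq bB_2$ for $j\in[m]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $s\in\overline{\mathbb S}$ satisfies*
$$\big|\|Rs\|_2-\sqrt k\|s\|_2\big|\le CK\sqrt{\log K}\,\Big(\mathfrak G_{\mathbb S}(s)+\tau_{\mathfrak G}\big(\mathfrak G_{\mathbb S}(s)\big)+b\sqrt{\log(e/\delta)}\Big).\tag{7}$$
*If $R$ has independent standard normal entries, then, with probability at least $1-\delta$, every $s\in\overline{\mathbb S}$ satisfies*
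$$\big|\|Rs\|_2-\sqrt k\|s\|_2\big|\le\mathfrak G_{\mathbb S}(s)+\min\Big\{b\,w_m,\frac\pi2\tau_{\mathfrak G}(\Delta_m)\Big\}+b\big(1+\sqrt{2\log(2/\delta)}\big).\tag{8}$$

Since $\tau_{\mathfrak G}\le b\sqrt{2\log m}$, inequality (7) implies Theorem 2 of Reeve et al. (2024) up to the universal constant.

*Proof* Write $q(s)=\mathfrak G_{\mathbb S}(s)$ and $W(\kappa)=\mathfrak G(\overline{\mathbb S}_\kappa)$. For $l\ge0$, let $T_l=\{s:W(q(s))\le2^lb\}$. If $T_l$ is non-empty, it lies in $\overline{\mathbb S}_{\kappa_l}$, where $\kappa_l=\sup_{T_l}q$. By continuity, $\mathfrak G(T_l)\le W(\kappa_l)\le2^lb$.

Apply Lemma 6 to $T_l$ with $u_l^2=\log(3\cdot2^{l+1}/\delta)$. The failure probabilities sum to at most $\delta$, and $u_l\le\sqrt{\log(3/\delta)}+2^l$. For a given $s$, the least $l$ with $s\in T_l$ satisfies $2^lb\le\max\{b,2W(q(s))\}$. Theorem 1(a) now gives (7).

For (8), define
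$$D_\pm=\sup_{s\in\overline{\mathbb S}}\big\{\pm(\|Rs\|_2-\sqrt k\|s\|_2)-q(s)\big\}.$$
Let $z\in\mathbb R$, $g'\in\mathbb R^k$ and $g\in\mathbb R^d$ be standard Gaussian and independent of each other and of $R$. For unit vectors $u\in\mathbb R^k$, put
$$X_{s,u}=\langle u,Rs\rangle+\|s\|_2z,\qquad Y_{s,u}=\|s\|_2\langle g',u\rangle+\langle g,s\rangle.$$
Their covariances satisfy
$$\mathbb EX_{s,u}X_{s',u'}-\mathbb EY_{s,u}Y_{s',u'}=\big(\|s\|_2\|s'\|_2-\langle s,s'\rangle\big)\big(1-\langle u,u'\rangle\big)\ge0,$$
with equality when $s=s'$. The Slepian and Gordon inequalities (Gordon 1985) allow arbitrary thresholds. For every bounded function $a$ they therefore give
$$\mathbb E\sup_{s,u}(X_{s,u}+a(s))\le\mathbb E\sup_{s,u}(Y_{s,u}+a(s)),$$
$$\mathbb E\inf_s\sup_u(X_{s,u}+a(s))\ge\mathbb E\inf_s\sup_u(Y_{s,u}+a(s)).$$
Use these with $a(s)=-\sqrt k\|s\|_2\mp q(s)$, respectively, and remove $z$ by Jensen's inequality. By (5) and symmetry of $g$,
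$$\mathbb ED_\pm\le b\,\mathbb E\big|\|g'\|_2-\sqrt k\big|+\mathbb E\max_j(Z_j-\mu_j).$$

The standard estimate $\mathbb E\|g'\|_2\ge k/\sqrt{k+1}$ gives $\mathbb E(\|g'\|_2-\sqrt k)^2\le1$, so the first term is at most $b$. Lemmas 2 and 3 bound the second. Finally, $D_\pm$ are $b$-Lipschitz functions of $R$ in Frobenius norm. Gaussian concentration and a union bound over the two signs give (8). □

The dependence on the sets in (7) is optimal for a bound that holds for all $k$ and depends on $s$ only through its complexity. For a Gaussian matrix with $k=1$ and $\min_j\mu_j\le\kappa\le\max_j\mu_j$, Theorem 1(d) shows that the expected largest deviation on $\overline{\mathbb S}_\kappa$ is at least $\max\{\kappa,\tau_{\mathfrak G}(\kappa)\}-b$. This holds for every family.

## 4 Learning in heterogeneous function classes

Let $\mathcal H_1,\dots,\mathcal H_m$ be non-empty classes of functions from $\mathcal X$ to $[-\beta,\beta]$, with convex union $\overline{\mathcal H}$. Let $\boldsymbol X=(X_i)_{i\in[n]}$ be an i.i.d. sample from $P_X$. We make the usual assumption that the suprema below are measurable. Write
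$$\hat{\mathfrak R}_n(\mathcal F,\boldsymbol X)=\mathbb E_\gamma\sup_{f\in\mathcal F}\frac1n\sum_i\gamma_if(X_i),\qquad\mathfrak R_n(\mathcal F)=\mathbb E\,\hat{\mathfrak R}_n(\mathcal F,\boldsymbol X).$$

In this section, $Z_j=\sup_{h\in\mathcal H_j}n^{-1}\sum_i\gamma_ih(X_i)$ and $\mu_j=\mathfrak R_n(\mathcal H_j)$. With these values of $\mu_j$, define the element-wise complexity $\mathfrak R_{\mathcal H,n}(f)$, the restricted class $\overline{\mathcal H}_\kappa$ and the polytope $A_\kappa$ as in Sect. 2.2. The transversal width becomes
$$\tau_n(\kappa)=\mathbb E\sup_{h\in\prod_j\mathcal H_j}\hat{\mathfrak R}_n\Big(\Big\{\sum_j\alpha_jh_j:\alpha\in A_\kappa\Big\},\boldsymbol X\Big).$$
It measures the complexity of reweighting $m$ base learners, one from each class. It is continuous in $\kappa$, and it is at most both $\beta\sqrt{2\log(m)/n}$ and $\mathfrak R_n(\overline{\mathcal H}_\kappa)$.

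**Lemma 7** *(Transversal bound for function classes) For $\kappa\ge\min_j\mu_j$,*
$$\Pi_n(\kappa):=\mathbb E\max_{\alpha\in A_\kappa}\sum_j\alpha_j(Z_j-\mu_j)\le\min\Big\{\beta\sqrt{\frac{2\log m}n},\ C\,\tau_n(\kappa)\Big\}.$$
*Consequently, if also $\kappa\le\max_j\mu_j$, then*
$$\max\{\kappa,\tau_n(\kappa)\}\le\mathfrak R_n(\overline{\mathcal H}_\kappa)\le\kappa+C\,\tau_n(\kappa).$$

We prove this in the Appendix by conditioning on a double sample.

### 4.1 Learning with a Lipschitz loss

Let $(X_i,Y_i)_{i\in[n]}$ be i.i.d. copies of $(X,Y)$. For a loss $\mathcal L$, let $\mathcal E_{\mathcal L}(f)=\mathbb E\,\mathcal L(f(X),Y)$, and let $\hat{\mathcal E}_{\mathcal L}(f)$ be the corresponding sample average.

**Theorem 3** *Suppose that $\mathcal L$ takes values in $[0,B]$ and is $\Lambda$-Lipschitz in its first argument. For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\overline{\mathcal H}$:*
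$$\mathcal E_{\mathcal L}(f)-\hat{\mathcal E}_{\mathcal L}(f)\le2\Lambda\,\mathfrak R_{\mathcal H,n}(f)+2\Lambda\beta\sqrt{\frac{2\log m}n}+B\sqrt{\frac{\log(1/\delta)}{2n}},\tag{9}$$
$$\mathcal E_{\mathcal L}(f)-\hat{\mathcal E}_{\mathcal L}(f)\le2\Lambda\,\mathfrak R_{\mathcal H,n}(f)+C\Lambda\,\tau_n\big(\mathfrak R_{\mathcal H,n}(f)\big)+CB\sqrt{\frac{\log(e/\delta)}n}.\tag{10}$$

*Proof* Write $q=\mathfrak R_{\mathcal H,n}$. For fixed $\kappa$, let
$$D_\kappa=\sup_{f\in\overline{\mathcal H}_\kappa}\big\{\mathcal E_{\mathcal L}(f)-\hat{\mathcal E}_{\mathcal L}(f)-2\Lambda q(f)\big\}.$$
The contraction inequality remains valid when an arbitrary function of $f$ is added inside the supremum (Meir and Zhang 2003). Symmetrisation, contraction and the analogue of (5) give
$$\begin{aligned}\mathbb ED_\kappa&\le2\,\mathbb E\sup_{f\in\overline{\mathcal H}_\kappa}\Big\{\frac1n\sum_i\gamma_i\mathcal L(f(X_i),Y_i)-\Lambda q(f)\Big\}\\&\le2\Lambda\,\mathbb E\sup_{f\in\overline{\mathcal H}_\kappa}\Big\{\frac1n\sum_i\gamma_if(X_i)-q(f)\Big\}\le2\Lambda\,\Pi_n(\kappa).\end{aligned}$$
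Changing one observation changes $D_\kappa$ by at most $B/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$D_\kappa\le2\Lambda\,\Pi_n(\kappa)+B\sqrt{\log(1/\delta)/(2n)}.\tag{11}$$
Taking $\kappa=\max_j\mu_j$ and using Lemma 7 proves (9).

For (10), let $\mathcal F_l=\{f:\Lambda\tau_n(q(f))\le2^lB/\sqrt n\}$ for $l\ge0$. When $\mathcal F_l$ is non-empty, set $\kappa_l=\sup_{\mathcal F_l}q$. By continuity, $\Lambda\tau_n(\kappa_l)\le2^lB/\sqrt n$.

Apply (11) at each $\kappa_l$ with failure probability $\delta2^{-l-1}$. With probability at least $1-\delta$, for every $l$ and every $f\in\mathcal F_l$,
$$\mathcal E_{\mathcal L}(f)-\hat{\mathcal E}_{\mathcal L}(f)\le2\Lambda q(f)+C\,2^lB/\sqrt n+B\sqrt{\log(1/\delta)/(2n)}.$$
The least $l$ with $f\in\mathcal F_l$ satisfies $2^lB/\sqrt n\le\max\{B/\sqrt n,\,2\Lambda\tau_n(q(f))\}$. This proves (10). □

## 5 Relation to previous work and discussion

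Theorem 1(a) and (b) strengthen both parts of Theorem 1 of Reeve et al. (2024) under the same hypotheses. Since $w_m\sim\sqrt{2\log m}$, their leading term was already correct for the worst family as $m\to\infty$. Part (c) settles that case for every $m$. The improvements in order of magnitude come from the transversal bounds.

The exact price cannot be derived from Gaussian bounds on the individual suprema alone. Three standard normal variables can be coupled so that their upper thirds occur on disjoint events. Their expected maximum is then $3\varphi(\Phi^{-1}(2/3))\approx1.09$, which exceeds $w_3\approx1.04$. Lemma 2 uses the additional fact that the suprema are convex functions of one Gaussian vector.

In the applications, the factor $K\sqrt{\log K}$ is due to Jeong et al. (2022). Inequality (9) improves the first bound in Theorem 3 of Reeve et al. (2024) using only standard tools. The new content is the price in (7), (8) and (10). We have not revisited their sample-dependent or multi-output bounds.

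Two questions remain open. We do not know whether $\pi/2$ in Theorem 1(a) can be replaced by $1$; singletons show that no smaller constant is possible. We also have not determined the exact worst-case Rademacher price.

## 6 Conclusions

The worst-case Gaussian price of a convex union is exactly the width of a regular simplex. For a particular family, the Gaussian and Rademacher widths of its complexity-restricted subsets are governed by the complexity level and by selections of one point from each component. These results sharpen element-wise guarantees for both random projections and heterogeneous ensembles.

## Appendix

*Proof of Lemma 7* Changing one pair $(\gamma_i,X_i)$ changes $Z_j$ by at most $2\beta/n$. Hence $\mathbb Ee^{\lambda(Z_j-\mu_j)}\le e^{\lambda^2\beta^2/(2n)}$, and the maximal inequality gives the first bound.

For the second, let $\Psi(x)=\max_{\alpha\in A_\kappa}\langle\alpha,x\rangle$. Take samples $\boldsymbol X,\boldsymbol X'$ and sign vectors $\gamma,\gamma',\tilde\gamma$, all independent. Set $(V_i,V_i')=(X_i,X_i')$ if $\gamma_i=\gamma_i'$, and $(V_i,V_i')=(X_i',X_i)$ otherwise. Define
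$$U_j=\sup_{h\in\mathcal H_j}\frac1n\sum_i\gamma_ih(V_i),\qquad U_j'=\sup_{h\in\mathcal H_j}\frac1n\sum_i\tilde\gamma_ih(V_i').$$
The swap indicators $\gamma_i\gamma_i'$ are independent of $(\gamma,\tilde\gamma)$. Thus $U$ and $U'$ are independent copies of $(Z_j)_{j\in[m]}$. They also have the same conditional law given $(\boldsymbol X,\boldsymbol X')$. Let $\bar U$ be their common conditional mean. By Jensen's inequality and sublinearity,
$$\Pi_n(\kappa)\le\mathbb E\Psi(U-U')\le\mathbb E\Psi(U-\bar U)+\mathbb E\Psi(\bar U-U).\tag{12}$$

Now observe that
$$\gamma_ih(V_i)=\frac{\gamma_i+\gamma_i'}2\,h(X_i)+\frac{\gamma_i-\gamma_i'}2\,h(X_i').$$
Given the two samples, each $U_j$ is therefore the supremum of a Rademacher process in $(\gamma,\gamma')\in\{-1,1\}^{2n}$. By sublinearity, the transversal width of the corresponding index sets over $A_\kappa$ is at most $\hat\tau(\boldsymbol X)+\hat\tau(\boldsymbol X')$, where $\hat\tau$ is the quantity whose expectation defines $\tau_n(\kappa)$.

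Apply Lemma 5 conditionally, with $c=\mu$ and with each sign. After taking expectations, each term on the right of (12) is at most $C\tau_n(\kappa)$.

The bounds on $\mathfrak R_n(\overline{\mathcal H}_\kappa)$ follow from the analogue of (6), exactly as in Theorem 1. □

## References

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chu, Y., & Raginsky, M. (2023). A unified framework for information-theoretic generalization bounds. *Advances in Neural Information Processing Systems, 36*.

Cortes, C., Mohri, M., & Syed, U. (2014). Deep boosting. *International Conference on Machine Learning*, 1179–1187.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics, 50*, 265–289.

Jeong, H., Li, X., Plan, Y., & Yılmaz, Ö. (2022). Sub-Gaussian matrices on sets: Optimal tail dependence and applications. *Communications on Pure and Applied Mathematics, 75*. arXiv:2001.10631.

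Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*. Birkhäuser.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liaw, C., Mehrabian, A., Plan, Y., & Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 277–299. Springer.

Maurer, A., Pontil, M., & Romera-Paredes, B. (2014). An inequality with applications to structured sparsity and multitask dictionary learning. *Conference on Learning Theory*.

Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research, 4*, 839–860.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima: A resolution to the weak simplex conjecture. Preprint.

Nakamura, S., & Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint.

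Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Reeve, H. W. J., Kabán, A., & Bootkrajang, J. (2024). Heterogeneous sets in dimensionality reduction and ensemble learning. *Machine Learning, 113*, 1683–1704.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics, 48*, 139–145.

Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis, 3*, 295–314.

Xu, Y. (2026). Pointwise complexity for Gaussian fields: Upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931.
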